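# Limiting measures of the Viterbi training for hidden Markov models without barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjusted Viterbi training relies on the almost sure convergence of the empirical measures produced by the Viterbi alignment. Lember and Koloydenko proved this convergence for finite-state hidden Markov models under a dominance condition and a cluster condition. Their proof uses *barriers*, blocks of observations that force the alignment through a fixed state. We extend the theorem to models in which barriers, and even the infinite alignment, need not exist. The state space may be countably infinite, states may share an emission distribution, and the data need not come from the model. In particular, once states with equal emissions are pooled, the limiting measures exist for *every* irreducible aperiodic finite-state Gaussian model. For such models the convergence is uniform on compact sets of parameters. The main step is to show that competing stationary optimal paths all solve one mixture classification problem, whose weights do not depend on the observation being classified.

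## 1. Introduction

In a hidden Markov model (HMM), a Markov chain $Y$ with state space $S$ and transition matrix $\mathbb P=(p_{ij})$ is observed through a process $X$. Given $Y$, the observations are independent, and $X_t$ has the *emission distribution* $P_i$, with density $f_i$, when $Y_t=i$. A most likely state sequence given $X_{1:n}$ is called a *Viterbi alignment*.

*Viterbi training* (VT) estimates the parameters by treating the alignment as the true state sequence. The observations assigned to state $l$ form an empirical measure $\hat P_l^n$, to which $f_l$ is fitted. The transition probabilities are estimated by the relative frequencies $\hat p_{lk}^n$ in the alignment.

### 1.1. VT estimation and the limiting measures

The VT estimators are asymptotically biased. The *adjusted Viterbi training* of Lember and Koloydenko [9] subtracts this bias, and so it needs the limits

$$\hat P_l^n\Rightarrow Q_l,\qquad \hat p_{lk}^n\to q_{lk}\qquad\text{a.s.}\tag{1.1}$$

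Theorem 4.1 and Corollary 4.1 of [9] establish (1.1) when $S$ is finite, $\mathbb P$ is irreducible and aperiodic, the alignment uses the true parameters, and two further conditions hold. With $p_j^*=\sup_i p_{ij}$, the *dominance condition* is

$$P_l\Big(p_l^*f_l>\max_{i\ne l}p_i^*f_i\Big)>0\qquad\text{for every }l\in S.\tag{1.2}$$

The *cluster condition*, in the slightly weaker form of [11], asks for a set $C\subset S$ such that $(p_{ij})_{i,j\in C}$ is primitive and, on a set of observations of positive measure, $f_i>0$ exactly for $i\in C$. The limits in (1.1) are ratios, so they are understood for states of positive limiting frequency.

These conditions produce barriers. A barrier contains a *node*, a time at which the alignment can be fixed whatever the later observations are. The nodes yield a regenerative infinite alignment, and (1.1) follows.

Natural models lie outside the reach of this method. A birth–death chain on the positive integers observed in Gaussian noise has no nodes (Example 1). If states share an emission distribution, as they do in higher-order models and in models with tied parameters, then (1.2) fails and the infinite alignment may not exist (Example 2).

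### 1.2. Contribution of this work

Theorem 4.1 below proves (1.1) without constructing an infinite alignment. Its hypotheses include those of [9], with ties broken in reverse lexicographic order. It extends that result in three directions.

*Infinite state spaces.* The set $S$ may be countable and $\mathbb P$ may have zeros. When the emission distributions are distinct, (1.1) holds along every sequence of sample sizes on which $l$ keeps a positive share of the observations. This needs no moment condition. Proposition 4.2 gives a criterion under which the shares themselves converge and sum to one.

*Shared emissions.* Suppose that the densities are positive and that two different densities are never proportional on a set of positive measure. This holds for all positive real-analytic densities on $\mathbb R^D$. Then, for finite $S$ and every irreducible aperiodic $\mathbb P$, (1.1) holds after states with equal emissions are pooled. No tie-breaking rule is needed, and the paths may fall short of the maximal log-likelihood by $o(n)$.

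*General data and uniformity.* For these densities, the data may be any stationary ergodic process in which one observation has a conditional density given all the others. Theorem 4.2 makes the convergence uniform over compact parameter sets. Such sets may contain points at which states merge or transition probabilities vanish.

Examples 3–5 show what goes wrong when the assumptions are omitted.

### 1.3. Previous related work

Infinite alignments were first studied by Caliebe and Rösler [4] and Caliebe [3]. The barrier construction used in [9] is proved in full in [10], and two-state models with distinct emissions are settled in [8]. The closest later work is that of Lember and Sova [11, 12]. They weaken the cluster condition, obtain strong barriers, prove regenerativity for pairwise Markov models and apply it to VT. Their HMM theorem retains (1.2). Their theorems for pairwise models give other sufficient conditions for barriers, which we do not claim to subsume. In all these results the hidden state space is finite. For continuous state spaces, infinite alignments have been obtained under convexity assumptions [5, 16].

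Several of our ideas come from other fields. That randomness should prevent the coexistence of ground states in low dimension is the principle of Aizenman and Wehr [1]. The use of conditionally independent copies in Lemma 3.2 follows Petersen, Quas and Shin [15]. The quantities $H_{ab}$ in Lemma 3.4 are analogues of Mather's Peierls barrier [13], and those in (3.5) are Busemann functions, as used in percolation theory [6, 14]. The product condition in (A2) is Kaijser's subrectangularity [7], which also appears in [11, 12]. Condition (A3′) is a version of tropical linear independence [2]. We use no theorem from these works.

### 1.4. Organization of the rest of the paper

Section 2 introduces the model and the assumptions. Section 3 studies stationary optimal paths and leads to the key Lemma 3.5. Section 4 defines the limiting process and proves the main theorems.

## 2. The Viterbi training

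### 2.1. The model

Let $S\subset\{1,2,\ldots\}$ be finite or infinite, with at least two elements, and let $\mathbb P$ be irreducible and aperiodic. The observation space $\mathcal X$ is Polish; a separable metric space can be replaced by its completion. The $f_i$ are real-valued Borel densities with respect to a $\sigma$-finite measure $\lambda$.

States $i$ and $j$ have the same *label*, written $\ell(i)=\ell(j)$, if $P_i=P_j$. We then use the same version of the density for both. When the $P_i$ are distinct, labels are identified with states.

The data $X=(X_t)_{t\in\mathbb Z}$ are stationary and ergodic, with law $\mathbf P$ on $\Omega=\mathcal X^{\mathbb Z}$. The shift is denoted by $T$. We say that $X$ is *generated by the model* if $\mathbb P$ is positive recurrent, with stationary distribution $\pi$, and $X$ is the observed part of the stationary HMM $(X,Y)$. In that case, almost sure statements extend to any other distribution of $Y_1$ by absolute continuity.

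### 2.2. Alignments and empirical measures

Given observations $x$, define the *score* of a path $y=y_{s:t}$ and the best score between two states by

$$L(y)=\sum_{k=s+1}^t\log\big(p_{y_{k-1}y_k}f_{y_k}(x_k)\big),\qquad D_{s,t}(i,j)=\sup\{L(y):y_s=i,\ y_t=j\}.$$

Both depend only on $x_{s+1:t}$. A path is *feasible* if $L(y)>-\infty$. It is *optimal* if, in addition, $L(y)=D_{s,t}(y_s,y_t)$. A Viterbi alignment with initial distribution $\mu$ is a path of positive likelihood that maximizes $\mu_{y_1}f_{y_1}(x_1)e^{L(y_{1:n})}$. It is optimal.

To break ties, fix $w:S\to\{0,1,2,\ldots\}$. Order the paths on $[s,t]$ first by $\sum_k w(y_k)$, and then by their states at the last time at which they differ. This is a well-ordering. We take $w=0$ except in one step of the proof of Proposition 4.1.

**Definition 2.1.** *A geodesic is the smallest optimal path with given endpoints. An infinite path is optimal, or a geodesic, if all its finite segments are.*

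For $w=0$, the Viterbi alignment selected by the reverse lexicographic rule is a geodesic. Replacing a segment by a smaller one makes the whole path smaller, so segments of geodesics are geodesics. Hence

$$\text{two geodesics that meet at two times agree between those times.}\tag{2.1}$$

**Definition 2.2.** *A sequence of feasible paths $y^n\in S^n$ is nearly optimal if $D_{1,n}(y_1^n,y_n^n)-L(y^n)=o(n)$. It is tight if*

$$\inf_{F\subset S\text{ finite}}\ \limsup_{n\to\infty}\frac1n\#\{t\le n:y_t^n\notin F\}=0.$$

Tightness is automatic when $S$ is finite. For a label $l$, let $\hat\pi_l^n$ be the fraction of times $t\le n$ with $\ell(y_t^n)=l$. Let $\hat P_l^n$ be the empirical distribution of the observations at these times. Among such times $t<n$, let $\hat p_{lk}^n$ be the fraction with $\ell(y_{t+1}^n)=k$.

### 2.3. The assumptions

Let $\mathcal G=\sigma(X_t:t\neq0)$, and let $\nu$ be the conditional distribution of $X_0$ given $\mathcal G$.

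**(A1)** Almost surely, $\nu\ll\lambda$.

**(A2)** Either all the $f_i$ are everywhere positive, or there is an $M$ such that, with positive probability, $\{(i,j):D_{0,M}(i,j)>-\infty\}$ is a non-empty product set.

We also assume *one* of the following.

**(A3)** If $\ell(i)\ne\ell(j)$, then $\lambda(f_i=cf_j>0)=0$ for every $c>0$.

**(A3′)** The data are generated by the model, and there is no non-zero $c\in[0,\infty)^S$ such that $\sup_i c_if_i(z)$ is attained by at least two states for $\lambda$-a.e. $z$.

Condition (A3′) forces the emission distributions to be distinct, whereas (A3) does not. If $X$ comes from any HMM with $\lambda$-densities, then $\nu$ is a mixture of its emission distributions, so (A1) holds.

By induction on $n$ and Fubini's theorem, (A1) implies that the law of $X_{1:n}$ is absolutely continuous with respect to $\lambda^n$. The sum below is a probability density in $x_{s+1:t}$, so almost surely

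$$\sum_{y_{s:t}:\,y_s=i}e^{L(y)}<\infty\qquad\text{for all }i\text{ and all }s<t.\tag{2.2}$$

In particular, $D_{s,t}(i,j)<\infty$. If $D_{s,t}(i,j)>-\infty$, it is attained, and only finitely many paths from $i$ to $j$ come within a given distance of it.

**Lemma 2.1.** *Let $S$ be finite and let $X$ be generated by the model. The cluster condition implies* (A2), *and* (1.2) *implies* (A3′).

**Proof.** Let the $m$th power of $(p_{ij})_{i,j\in C}$ be positive. With positive probability, $X_1,\ldots,X_{m+1}$ all lie in the set where $f_i>0$ exactly for $i\in C$. The pairs joined by feasible paths on $[0,m+1]$ then form the product $\{i:\sum_{j\in C}p_{ij}>0\}\times C$.

Given $c\ne0$, let $l$ maximize $c_l/p_l^*$. On the set in (1.2), for every $i\neq l$,

$$c_lf_l>(c_l/p_l^*)\,p_i^*f_i\ge c_if_i.\qquad\square$$

The next two models satisfy (A1)–(A3). In both, the data are generated by the model and $\mu=\pi$.

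**Example 1 (No nodes).** Let $Y$ be an aperiodic positive recurrent birth–death chain on $\{1,2,\ldots\}$, and let $P_i=N(i,1)$. Every state is feasible at every time. By Definition 3.2 of [9], an $l$-node of order $r$ would therefore require every state to be reachable from $l$ in $r+1$ steps. So there are no nodes and no barriers.

**Example 2 (No infinite alignment).** Let $P_1=P_3=N(-1,1)$ and $P_2=P_4=N(1,1)$. Put

$$W=\begin{pmatrix}6&6&0&5\\6&6&0&0\\0&0&6&6\\5&0&6&6\end{pmatrix},\qquad h=(3,2,2,3),\qquad p_{ij}=\frac{W_{ij}h_j}{15h_i}.$$

Then $\pi_i\propto h_i^2$, and the likelihood of a path is proportional to $h_{y_1}h_{y_n}\prod W_{y_{t-1}y_t}\prod f_{y_t}(X_t)$. Let

$$R=\max(3f_1,2f_2)/\max(2f_1,3f_2).$$

This function is continuous, with $R(0)=1$, $R>1$ on $(-\infty,0)$, and $R=2/3$ on $[1,\infty)$.

Normalize the best likelihood within $\{3,4\}$ to $1$. The best likelihood within $\{1,2\}$ is then $R(X_1)R(X_n)$. A path using both pairs has likelihood at most $\frac56\max(1,R(X_1))\max(1,R(X_n))$.

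The event $1<R(X_1)<6/5$ has positive probability. On this event, the alignment lies entirely in $\{1,2\}$ when $X_n<0$, and entirely in $\{3,4\}$ when $X_n>1$. Every coordinate thus changes infinitely often, and the state frequencies diverge.

## 3. Stationary optimal paths

Throughout this section, (A1) and (A2) hold and $w$ is fixed.

### 3.1. Ground states

**Definition 3.1.** *A ground state is a shift-invariant law of a pair $(X,U)\in\Omega\times S^{\mathbb Z}$ under which $X$ has law $\mathbf P$ and $U$ is almost surely optimal. It is proper if $U$ is almost surely a geodesic.*

Let $\bar S=S\cup\{\infty\}$ be the one-point compactification of $S$. Extend a path $y^n$ by $\infty$ outside $[1,n]$, and put

$$m_n=\frac1n\sum_{t=1}^n\delta_{T^t(x,y^n)}.$$

We write $\delta_\infty$ for the unit mass at the constant sequence $\infty$.

**Lemma 3.1.** *Fix a countable family $\mathcal A$ of Borel subsets of $\Omega$. For almost every $x$, the following holds for all nearly optimal sequences. The sequence $(m_n)$ is weakly relatively compact. If $m_n\Rightarrow m$ along a subsequence, then along that subsequence*

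$$m_n(A\times B)\to m(A\times B)\qquad\text{for }A\in\mathcal A\text{ and clopen }B\subset\bar S^{\mathbb Z}.\tag{3.1}$$

*Moreover, for some $\gamma\in[0,1]$,*

$$m=\gamma m^\circ+(1-\gamma)\,\mathbf P\otimes\delta_\infty,\tag{3.2}$$

*where, if $\gamma>0$, $m^\circ$ is a ground state. It is proper if the $y^n$ are geodesics.*

**Proof.** By the ergodic theorem, the first marginals converge weakly to $\mathbf P$. Since $\bar S^{\mathbb Z}$ is compact, $(m_n)$ is relatively compact. Every limit is invariant and has first marginal $\mathbf P$.

For $A\in\mathcal A$, choose bounded continuous functions $g_r\to I_A$ in $L^1(\mathbf P)$. The ergodic theorem applied to each $|I_A-g_r|$ gives (3.1). The exceptional set does not depend on the paths. We enlarge $\mathcal A$ by the countably many sets used next.

Fix $k\ge1$, states $i,j$ and a rational $\varepsilon>0$. For a path $y_{0:k}$ from $i$ to $j$, let $A_y$ be the event that $y$ is feasible and $L(y)\ge D_{0,k}(i,j)-\varepsilon$.

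Segments $y^n_{t:t+k}$ with $t$ in one residue class modulo $k$ can be improved simultaneously. Hence only $o(n)$ segments of length $k$ fall short of optimality by more than $\varepsilon$. For any finite set $\mathcal Y$ of paths from $i$ to $j$, (3.1) therefore gives

$$m(U_0=i,U_k=j)\le\sum_{y\in\mathcal Y}m(X\in A_y,\ U_{0:k}=y)+\mathbf P\Big(\bigcup_{y\notin\mathcal Y}A_y\Big).$$

By (2.2), almost every $x$ belongs to finitely many $A_y$. So the last term vanishes as $\mathcal Y$ increases to the set of all such paths. Now let $\varepsilon\to0$. It follows that, $m$-a.s., every segment of $U$ with endpoints in $S$ lies in $S$ and is optimal. If the $y^n$ are geodesics, the same argument applies with $A_y$ the event that $y$ is a geodesic.

By Poincaré recurrence, either $U\equiv\infty$ or $U$ visits $S$ at arbitrarily remote times in both directions. In the second case, $U$ lies in $S$ at all times. Both events are invariant. The restriction of $m$ to either has an invariant first marginal dominated by $\mathbf P$, which is a multiple of $\mathbf P$ by ergodicity. This proves (3.2). $\square$

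**Corollary 3.1.** *Suppose that a Borel function $\Lambda$ satisfies $\ell(U_0)=\Lambda(X)$ a.s. under every ground state. Then, almost surely, every nearly optimal sequence satisfies*

$$\frac1n\#\{t\le n:y_t^n=i,\ \Lambda(T^tX)\ne\ell(i)\}\to0\qquad\text{for all }i\in S.\tag{3.3}$$

*If the sequence is tight, then $\ell(y_t^n)=\Lambda(T^tX)$ for all but $o(n)$ times $t\le n$. If the hypothesis holds for proper ground states only, the conclusions hold for sequences of geodesics.*

**Proof.** Apply (3.1) to $A=\{\Lambda\ne\ell(i)\}$ and $B=\{U_0=i\}$. By (3.2), every limit gives $A\times B$ mass zero. For a tight sequence, sum (3.3) over a large finite set of states. $\square$

### 3.2. Bundles

**Definition 3.2.** *A bundle is a non-empty finite set $\mathcal U(X)$ of two-sided infinite geodesics, depending measurably on $X$, such that $\mathcal U(TX)=T\mathcal U(X)$ a.s.*

The size $N$ of a bundle is almost surely constant, by ergodicity. We denote its members by $u^1,\ldots,u^N$ and put $\mathcal U_t=\{u_t^1,\ldots,u_t^N\}$. The union of two bundles is a bundle.

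**Lemma 3.2.** *Almost surely, distinct members of a bundle never meet. Under an ergodic proper ground state, the conditional law of $U$ given $X$ is uniform on a bundle.*

**Proof.** Take a proper ground state, with conditional laws $m_x$. Let $U,U'$ be conditionally independent with law $m_X$. The triple $(X,U,U')$ is stationary, and by (2.1) the set $\{t:U_t=U_t'\}$ is an interval. The probability that its left endpoint equals $t$ does not depend on $t$, and so is zero. The same is true of the right endpoint. Thus the interval is empty or equals $\mathbb Z$. Applied to the uniform law on a bundle, this proves the first claim.

In general, it shows that $U_0=U_0'$ implies $U=U'$ a.s. Hence $m_x(\,\cdot\mid U_0=i)$ is a point mass whenever it is defined, and $m_x$ is purely atomic. The positive function $m_X(\{U\})$ is shift-invariant. Under an ergodic ground state it is constant, so there are finitely many atoms, all of equal mass. $\square$

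Let $X'$ be obtained from $X$ by replacing $X_0$ with a conditionally independent draw from $\nu$. Then $X'$ also has law $\mathbf P$.

**Lemma 3.3.** *For any bundle, there is almost surely an $r\geq1$ such that $\mathcal U(X)$ and $\mathcal U(X')$ have the same set of restrictions to $(-\infty,-r]$, and the same set of restrictions to $[r,\infty)$.*

**Proof.** The variable $\mathcal U_0$ takes countably many values. So there are $k$ and a Borel function $g$ such that $\mathcal U_0(X)=g(X_{-k:k})$ with probability greater than $3/4$. By the ergodic theorem, $\mathcal U_t(X)=g(X_{t-k:t+k})$ on a set of times of density greater than $3/4$ in each direction. The same holds for $X'$. The windows of $X$ and $X'$ agree when $|t|>k$. Hence $\mathcal U_t(X)=\mathcal U_t(X')$ infinitely often in each direction.

Each member of $\mathcal U(X')$ therefore meets some member of $\mathcal U(X)$ at infinitely many negative times. On $(-\infty,-1]$, both are geodesics for the same observations, so they agree on a half-line by (2.1). By disjointness, this matching is a bijection. The argument for positive times is the same. $\square$

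### 3.3. Heights

The cumulative score of an infinite path is defined only up to an additive constant. We now choose these constants jointly for all members of a bundle. It is essential that the same choice can be read from the remote past and from the remote future.

**Lemma 3.4.** *For any bundle, one can almost surely define real numbers $Z_a(t)$, called heights, such that for all $s<t$ and all $a,b$,*

$$Z_a(t)-Z_a(s)=L(u^a_{s:t}),\qquad Z_a(s)+D_{s,t}(u_s^a,u_t^b)\le Z_b(t).\tag{3.4}$$

*On any half-line, the heights are determined, up to one constant common to all members, by the observations and the paths on that half-line.*

**Proof.** Choose any functions $A_a$ with $A_a(t)-A_a(s)=L(u^a_{s:t})$. The gain from passing from $u^a$ to $u^b$ is

$$G_{ab}(s,t)=A_a(s)+D_{s,t}(u_s^a,u_t^b)-A_b(t).$$

Optimality gives $G_{aa}=0$. Concatenation of paths gives

$$G_{ab}(s,t)+G_{be}(s',t')\le G_{ae}(s,t')\qquad(s<t\le s'<t').\tag{$*$}$$

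We first check that every half-line contains an interval with $G_{ab}>-\infty$. Under the second alternative of (A2), blocks with the product property occur in every half-line. Since $u^a$ and $u^b$ are feasible on such a block, the start of one can be joined to the end of the other.

Under the first alternative, note that $\mathcal U_t=\mathcal U_0$ infinitely often in each direction, by recurrence. So each member visits some state infinitely often in each direction. For fixed $i,j$, we have $(\mathbb P^k)_{ij}>0$ for all large $k$. Fixing one end of the interval and moving the other along these visits gives a feasible connection.

Define

$$H^+_{ab}(r)=\sup_{r\le s<t}G_{ab}(s,t),\qquad H^-_{ab}(r)=\sup_{s<t\le r}G_{ab}(s,t).$$

These exceed $-\infty$. They are also less than $+\infty$: by $(*)$, each is at most $-G_{ba}$ evaluated on any interval in the opposite half-line.

The arbitrary constants in the $A_a$ cancel in $\sum_{a,b}H^+_{ab}(r)$, and this sum does not depend on the numbering of the members. It is therefore a stationary sequence in $r$. It is also non-increasing, and so it is almost surely constant. Each term is non-increasing, so each $H^+_{ab}(r)$ is constant. Likewise, each $H^-_{ab}(r)$ is constant. Letting the half-lines increase to $\mathbb Z$, we obtain

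$$H^+_{ab}(r)=H^-_{ab}(r)=H_{ab}:=\sup_{s<t}G_{ab}(s,t)\qquad\text{for every }r.$$

Taking the first interval of $(*)$ in the past and the second in the future now gives $H_{ea}+H_{ab}\le H_{eb}$. Set

$$Z_b(t)=A_b(t)+\frac1N\sum_eH_{eb}.$$

Then $Z_a(s)+D_{s,t}(u^a_s,u^b_t)-Z_b(t)\le G_{ab}(s,t)-H_{ab}\le0$, which proves (3.4).

Replacing each $A_a$ by $A_a+k_a$ adds the same number $N^{-1}\sum_ak_a$ to all heights. Finally, the $H_{ab}$ can be computed on any half-line. $\square$

### 3.4. Reduction to a mixture

In a mixture model with weights $c_i$, the alignment assigns an observation $z$ to a maximizer of $c_if_i(z)$. All members of a bundle obey one rule of this form. We use the convention $\infty\cdot0=0$.

**Lemma 3.5.** *For any bundle, there is a $\mathcal G$-measurable vector $c\in[0,\infty]^S$ such that, almost surely, $\sup_ic_if_i(X_0)$ is finite, positive and attained at each of $u_0^1,\ldots,u_0^N$.*

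**Proof.** Define

$$\begin{aligned}\alpha_i&=\sup_{a,\ j,\ s\le-2}\big[Z_a(s)+D_{s,-1}(u^a_s,j)+\log p_{ji}\big],\\ \beta_i&=\sup_{b,\ t\ge1}\big[D_{0,t}(i,u^b_t)-Z_b(t)\big].\end{aligned}\tag{3.5}$$

Put $\tilde c_i=0$ if either quantity is $-\infty$, and $\tilde c_i=e^{\alpha_i+\beta_i}$ otherwise. Concatenating paths through state $i$ at time $0$ and using (3.4) gives $\tilde c_if_i(X_0)\le1$. For $i=u_0^a$, following $u^a$ gives

$$\alpha_i\ge Z_a(0)-\log f_i(X_0),\qquad\beta_i\ge-Z_a(0).$$

Hence $\tilde c_if_i(X_0)=1$ for every $i\in\mathcal U_0$.

A path can always be prolonged along a member of the bundle. So the brackets in (3.5) do not decrease as $s$ decreases or $t$ increases, and the suprema can be restricted to arbitrarily remote $s$ and $t$.

Now compare $X$ with $X'$. Neither $D_{s,-1}$ nor $D_{0,t}$ involves the observation at time $0$. By Lemmas 3.3 and 3.4, the two bundles agree in the remote past, and their heights differ there by a common constant. The same is true in the remote future, possibly with another matching and another constant. Thus $\tilde c(X')$ is a finite positive multiple of $\tilde c(X)$.

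Let $c$ be $\tilde c$ divided by its first finite positive entry. Then $c(X)=c(X')$ a.s. These two vectors are conditionally independent and identically distributed given $\mathcal G$, so $c$ has a $\mathcal G$-measurable version. $\square$

## 4. The limiting process

Call a sequence of paths *admissible* if it is nearly optimal, in the case of (A3), or consists of geodesics for $w=0$, in the case of (A3′). Viterbi alignments with any initial distribution are admissible. Under (A3) their ties may be broken arbitrarily, and under (A3′) in reverse lexicographic order. If these alignments converge to an infinite alignment, its initial segments are admissible too.

**Proposition 4.1.** *Assume* (A1) *and* (A2). *Under* (A3), *there is a Borel function $\Lambda$ such that $\ell(U_0)=\Lambda(X)$ a.s. under every ground state. Under* (A3′), *the same holds for all proper ground states.*

**Proof.** If there are no ground states of the relevant kind, any $\Lambda$ will do.

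*Step 1: under (A3), all members of a bundle have the same labels.* Condition on $\mathcal G$, which fixes the vector $c$ of Lemma 3.5. By (A1) and (A3), if $\ell(i)\ne\ell(j)$, the event

$$0<c_if_i(X_0)=c_jf_j(X_0)<\infty$$

has conditional probability zero. There are countably many pairs $i,j$. So the members have the same label at time $0$, and at every time by stationarity.

*Step 2: under (A3′), every bundle has one member.* We claim that, almost surely, $P_i\ll\nu$ whenever $c_i>0$. Here $\nu=\sum_i\mathbf P(Y_0=i\mid\mathcal G)P_i$, so the claim is clear for positive densities.

Consider the second alternative of (A2). If $c_i>0$, then (3.5) provides a two-sided path through $i$ at time $0$ whose factors are all positive, except possibly $f_i(X_0)$. Join it to $Y$ across a block with the product property on each side of $0$. This gives a path $y$ of the same kind with $y_t=Y_t$ for $|t|\ge n$, for some $n$.

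Given $\mathcal G$ and $(Y_t)_{|t|\ge n}$, the probabilities of the remaining hidden states are proportional to

$$\prod_{t=-n+1}^np_{y_{t-1}y_t}\prod_{0<|t|<n}f_{y_t}(X_t).$$

So $Y_0=i$ has positive conditional probability for this $n$. On the event $\mathbf P(Y_0=i\mid\mathcal G)=0$, however, that conditional probability vanishes a.s. for every $n$. This proves the claim.

Suppose that $N\ge2$. By Lemmas 3.2 and 3.5, for $\nu$-a.e. $z$ the supremum of $c_if_i(z)$ is finite and attained twice. By the claim, every $c_i$ is finite, and the supremum is attained twice $\lambda$-a.e. on the set where it is positive. Elsewhere it is zero and is attained by all states. This contradicts (A3′).

*Step 3: proper ground states.* Given two ergodic proper ground states, apply Step 1 or Step 2 to the union of their bundles. Under both, $\ell(U_0)$ is the same function of $X$. Since $\mathbf P$ is ergodic, almost all ergodic components of a proper ground state are again proper ground states. Thus, for each $w$, one function $\Lambda_w$ serves all proper ground states.

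*Step 4: arbitrary ground states under (A3).* Almost surely, any two feasible paths on the same finite interval with equal scores have equal labels. Indeed, if their labels differ at a time $t$ whose emission enters the score, we condition on all the other observations and use (A1) and (A3). We apply this only to paths with the same endpoints.

Let $m^1,m^2$ be ground states. Choose $w$ with finite sublevel sets such that $w(U_0)$ is integrable under both. For $m^1$-a.e. $(x,u)$, let $y^n$ be the geodesic for this $w$ with the same endpoints as $u_{1:n}$. It has the same labels as $u_{1:n}$, and

$$\sum_{t\le n}w(y_t^n)\le\sum_{t\le n}w(u_t)=O(n).$$

So $(y^n)$ is tight. By Corollary 3.1, $\ell(u_t)=\Lambda_w(T^tx)$ on a set of positive times of density one. Stationarity gives $\ell(U_0)=\Lambda_w(X)$, $m^1$-a.s. The same holds for $m^2$. Hence the label is a function of $X$ under each ground state, and any two such functions agree a.s. $\square$

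Define the stationary ergodic *label process* $V_t=\Lambda(T^tX)$, and put $q_l=\mathbf P(V_0=l)$. When $q_l>0$, let

$$Q_l=\mathbf P(X_0\in\cdot\mid V_0=l),\qquad q_{lk}=\mathbf P(V_1=k\mid V_0=l).$$

**Theorem 4.1.** *Let $S$ be finite or countably infinite. Assume* (A1), (A2), *and either* (A3) *or* (A3′). *Almost surely, the following holds for every admissible sequence $(y^n)$.*

(a) *If the sequence is tight, in particular if $S$ is finite, then*

$$\frac1n\#\{t\le n:\ell(y_t^n)\ne V_t\}\to0.\tag{4.1}$$

*Consequently, $\hat\pi_l^n\to q_l$ for every label $l$, and, when $q_l>0$,*

$$\hat P_l^n\Rightarrow Q_l,\qquad\hat p_{lk}^n\to q_{lk}\quad\text{for all }k.\tag{4.2}$$

(b) *Suppose that the emission distributions are distinct, and do not assume tightness. If $\hat\pi_l^n$ is bounded away from zero along a subsequence, then $q_l>0$ and* (4.2) *holds along that subsequence.*

**Proof.** Proposition 4.1 and Corollary 3.1 give (4.1). By the ergodic theorem, the empirical distributions of $(X_t,V_t,V_{t+1})$ converge weakly to the law of $(X_0,V_0,V_1)$. Changing $o(n)$ terms does not affect this limit. This proves (a).

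For (b), take any further subsequence along which $m_n\Rightarrow m$. Since $m(U_0=l)>0$, we have $\gamma>0$ in (3.2). Labels are now states, so Proposition 4.1 shows that $m^\circ$ is the law of $(X,V)$. Hence $\hat\pi_l^n\to\gamma q_l>0$. For every bounded continuous $g$,

$$\frac1n\sum_{t\le n}g(X_t)I_{\{l\}}(y_t^n)\to\gamma q_l\int g\,dQ_l.$$

Similarly, the frequency of the pair $(l,k)$ tends to $\gamma q_lq_{lk}$. The factor $\gamma q_l$ cancels in both ratios. The limits therefore do not depend on the further subsequence. $\square$

In case (a), we also have $\int g\,d\hat P_l^n\to\int g\,dQ_l$ a.s. for each fixed Borel $g$ with $E|g(X_0)|<\infty$. Indeed, the ergodic theorem for $|g|I_{\{|g|>M\}}$ shows that any $o(n)$ of the first $n$ observations contribute $o(n)$ to the sum. So the means and covariances used in Gaussian VT converge whenever the data have a second moment.

Condition (A3) is necessary for a statement that allows arbitrary transition matrices and arbitrary tie-breaking. Suppose that two distinct densities satisfy $f_1=cf_2>0$ on a set of positive measure. In the mixture with weights proportional to $(1,c)$, every observation in that set is a tie. Two choices of Viterbi alignment then have different limiting frequencies.

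We next give a criterion for tightness.

**Proposition 4.2.** *Let $S$ be infinite, let all $f_i$ be positive, and assume* (A1). *Put $b_j=p_j^*f_j$ and $b=\sup_jb_j$. Suppose that $b_j(X_0)\to0$ a.s. as $j\to\infty$. Suppose also that some $S$-valued process $Y'$, jointly stationary with $X$, satisfies*

$$E\log\frac{b(X_1)}{p_{Y_0'Y_1'}f_{Y_1'}(X_1)}<\infty.\tag{4.3}$$

*Then, for any initial distribution $\mu$, almost surely every sequence of Viterbi alignments is tight.*

**Proof.** The process $Y'$ visits some state infinitely often. So a feasible path starting in the support of $\mu$ can join it after finitely many steps. Also, $\sup_i\mu_if_i(X_1)\le\sum_i\mu_if_i(X_1)<\infty$ a.s. A Viterbi alignment therefore satisfies $L(y^n)\ge L(Y'_{1:n})-O(1)$.

Let $d_j=\log(b/b_j)\ge0$. By (4.3) and the ergodic theorem, there is an almost surely finite $\kappa$ such that, for large $n$,

$$\sum_{t=2}^nd_{y^n_t}(X_t)\le\sum_{t=2}^n\log b(X_t)-L(y^n)\le \kappa n.$$

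For finite $F$ and integer $M\geq1$, it follows that

$$\limsup_n\frac1n\#\{t\le n:y_t^n\notin F\}\le\frac \kappa M+\mathbf P\Big(\inf_{j\notin F}d_j(X_0)\le M\Big).$$

Since $d_j(X_0)\to\infty$ a.s., it remains to let $F\uparrow S$ and then $M\to\infty$. $\square$

**Corollary 4.1.** *Let the emission distributions be non-degenerate Gaussians on $\mathbb R^D$, and let the data satisfy* (A1) *for Lebesgue measure. For every irreducible aperiodic $\mathbb P$, the conclusions of Theorem* 4.1(a) *hold for all Viterbi alignments in each of the following cases:*

(i) *$S$ is finite;*

(ii) *$S$ is infinite, the covariances are equal, the norms of the means tend to infinity, and either $E|X_0|^2<\infty$, or $X$ is generated by the model and $-\sum_{i,j}\pi_ip_{ij}\log p_{ij}<\infty$.*

**Proof.** The densities are positive, so (A2) holds. If the analytic function $f_i-cf_j$ vanishes on a set of positive measure, it vanishes identically, and integration gives $c=1$. So (A3) holds.

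In case (ii), $b$ is bounded and $b_j\to0$ pointwise. Under the moment assumption, take $Y'$ to traverse a fixed cycle of $\mathbb P$ with an independent uniform phase. Under the entropy assumption, take $Y'=Y$. In both cases (4.3) holds. $\square$

In particular, the limiting measures exist in Examples 1 and 2.

During training, the parameters depend on the data, so a uniform version of the theorem is useful. Let $\Psi$ be a compact metric space. For each $\psi\in\Psi$, take a model on $S$ with an irreducible aperiodic matrix $\mathbb P(\psi)$ and positive densities $f_i(\cdot\,;\psi)$ satisfying (A3). Assume that $p_{ij}(\psi)$ and $f_i(z;\psi)$ are continuous in $\psi$. The partition of $S$ into labels may vary with $\psi$.

Let the test functions $\varphi_i(z;\psi)$ be Borel in $z$ and continuous in $\psi$. Assume that they agree for states with the same label under $\psi$, and that $|\varphi_i(z;\psi)|\le\Phi(z)$ with $E\Phi(X_0)<\infty$. For an identifiable emission family with parameters $\theta_i(\psi)$, a typical choice is $\varphi_i(z;\psi)=\varphi(z,\theta_i(\psi))$. Write $V^\psi$ for the label process and put

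$$q(\psi)=E\,\varphi_{V_0^\psi}(X_0;\psi).$$

**Theorem 4.2.** *Assume* (A1). *Almost surely, the following holds for every choice of paths $y^n(\psi)$ that are optimal under $\psi$ and satisfy*

$$\inf_{F\subset S\text{ finite}}\limsup_n\ \sup_{\psi\in\Psi}\frac1n\#\{t\le n:y_t^n(\psi)\notin F\}=0,\tag{4.4}$$

*a condition that is void for finite $S$. The function $q$ is continuous, and*

$$\sup_{\psi\in\Psi}\Big|\frac1n\sum_{t=1}^n\varphi_{y_t^n(\psi)}(X_t;\psi)-q(\psi)\Big|\to0.$$

**Proof.** Let $\xi_t$ be the family of functions $\psi\mapsto(f_i(X_t;\psi),\varphi_i(X_t;\psi))$, $i\in S$. It is a random element of the Polish space $C(\Psi,\mathbb R^2)^S$. We work on the event where the empirical distributions of the shifts of $(X,\xi)$ converge weakly to their law, and where the ergodic theorem holds for $\Phi I_{\{\Phi>M\}}$ for all integers $M$. This event has probability one and does not depend on $\psi$.

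Take any $n_k\to\infty$ and $\psi_k\to\psi$. Form the empirical measures $m_k$ of the shifts of $(X,\xi,y^{n_k}(\psi_k))$, and pass to a subsequence with $m_k\Rightarrow m$. The limit is stationary, and its $(X,\xi)$-marginal is the true one. By (4.4), its path $U$ lies in $S$.

For two paths $y,y'$ on $[s,t]$ with the same endpoints, consider the set

$$\{(\psi',x,\xi,u):u_{s:t}=y,\ e^{L(y)}<e^{L(y')}\},$$

where the scores are computed from $\psi'$ and $\xi$. This set is open and has mass zero under every $\delta_{\psi_k}\otimes m_k$. So it has mass zero under $\delta_\psi\otimes m$. Thus every segment of $U$ maximizes the $\psi$-score between its endpoints.

By recurrence, $U$ returns to the state $U_0$ at arbitrarily remote times in both directions. Sufficiently distant returns can be joined by a feasible path, because $\mathbb P(\psi)$ is aperiodic and the densities are positive. Hence $U$ is feasible, and $(X,U)$ is a ground state for $\psi$. By Proposition 4.1, its label process is $V^\psi$.

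Evaluation of the test function is continuous in $(\psi',\xi,u)$ wherever $u_0\in S$, and $\Phi$ provides uniform integrability. The averages at $(n_k,\psi_k)$ therefore tend to $q(\psi)$. Since every subsequence has such a further subsequence, they do so along the whole sequence.

Constant sequences $\psi_k$ give pointwise convergence. Given $\psi_k\to\psi$, choose $n_k\to\infty$ so that the average at $(n_k,\psi_k)$ is within $1/k$ of $q(\psi_k)$. Then $q(\psi_k)\to q(\psi)$, so $q$ is continuous. Uniform convergence now follows from the compactness of $\Psi$. $\square$

Finally, we show that none of tightness, (A1) and (A2) can be omitted from Theorem 4.1(a). In each example, $\mu=\pi$.

**Example 3 (Escape to infinity).** Let $S=\{2,3,\ldots\}$ and $p_{jj}=1-1/j$. For $j\ge3$, let $p_{j2}=1/j$ and $p_{2j}=2^{1-j}$. This chain is positive recurrent. Let $f$ be the standard Cauchy density and $f_j(z)=f(z-1/(2j))$, so that $|\log(f_j/f)|\le1/(2j)$. For data generated by the model, (A1)–(A3) hold.

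Subtract $\log f(X_t)$ from each term of the score. A step into $j$ then contributes at most $-1/(2j)$. The constant path at $j$ earns at least $\log(1-1/j)-1/(2j)$ per step, and this tends to zero as $j\to\infty$. Hence Viterbi alignments satisfy $\sum_t1/y_t^n=o(n)$, and every state has limiting frequency zero.

**Example 4 (The role of (A1)).** Let $X_t=\zeta_t-\zeta_{t-1}$, where the $\zeta_t$ are independent and uniform on $[-\frac12,\frac12]$. These data are 1-dependent and have joint densities. Decode with two states, denoted by $\pm1$, with emissions $N(\pm1,1)$ and switching probability $\varepsilon$, where $J=\log((1-\varepsilon)/\varepsilon)>2$.

Up to a common term, a path with $k$ switches has log-likelihood $\sum_ty_tX_t-Jk$. Summation by parts bounds this by $1+k-Jk$, which is negative for $k\ge1$. The better constant path scores $|\zeta_n-\zeta_0|$. So the alignment is constant and equal to the sign of $\zeta_n-\zeta_0$. Its state frequencies diverge almost surely.

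**Example 5 (The role of (A2)).** Let $\eta_t$ be a chain on $\mathbb Z/4\mathbb Z$ that stays put or advances by one, with equal probabilities. Split each of the states $2$ and $3$ into two substates, chosen by a fresh fair coin at each time. This gives six hidden states. We observe the parity of $\eta_t$ and one of five letters. The letter has distribution

$$g_0=(28,28,100,105,105)/366$$

in states $0$ and $1$. In the two kinds of substate it has distribution

$$g_1=(70,0,128,168,0)/366,\qquad g_2=(0,70,128,0,168)/366.$$

The third, first and second letters, respectively, verify (1.2). Thus (A1) and (A3′) hold.

Exactly two paths on $\mathbb Z/4\mathbb Z$ fit the observed parities, namely $\eta$ and $\eta+2$. After maximizing over substates, their log-likelihood difference is $\sum_t\sigma_t\rho(\text{letter}_t)$. Here $\sigma_t=1$ if $\eta_t\in\{0,1\}$, $\sigma_t=-1$ otherwise, and

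$$\rho=\log\frac{2g_0}{\max(g_1,g_2)}=(-1,-1,2,1,1)\log\tfrac54.$$

The function $\rho$ has the same mean, $\frac{354}{366}\log\frac54$, under $g_0$ and under $\bar g=(g_1+g_2)/2$. So the sum is centered. Conditioning on $\eta$ shows that its variance grows at least linearly. By the central limit theorem for finite Markov chains, each of the two paths wins with probability tending to $1/2$.

The letters assigned to state $0$ have limiting distribution $g_0$ along the first path and $\bar g\ne g_0$ along the second. Hence $\hat P_0^n$ has no deterministic limit, even in probability.

## 5. Conclusion

The limiting measures of the Viterbi training can exist without barriers, and without an infinite alignment. We have obtained them on countable state spaces and for shared emissions. For continuous emission families such as the Gaussian one, we have also allowed misspecified data and proved uniformity in the parameters.

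The argument gives no rate of convergence. For infinite state spaces it gives only a sufficient condition for tightness. A characterization of the models whose alignments escape to infinity remains open.
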